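# Farkas' lemma over ordered division rings in polynomially many ring operations, up to a relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkas' lemma holds over every linearly ordered division ring. We study how much arithmetic it takes to find the witness it promises. Given a system of linear inequalities of size $n$ and a rational $\varepsilon>0$, we find either an exact certificate of unsolvability or a solution of a system whose entries differ from the given ones by a relative error of at most $\varepsilon$. The number of ring operations is polynomial in $n$ and $\log(1/\varepsilon)$, whatever the ring and the magnitudes of the entries. Consequently, systems that are stable under small relative perturbations are solved exactly. Energy games over any linearly ordered group are also solved exactly, with polynomially many group operations. We count only operations in the ring or group; the accompanying computation on integers takes exponential time.

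**Keywords:** Farkas lemma, linear programming, ordered division rings, energy games, algebraic computation trees

## 1 Introduction

A theorem of alternatives says that one of two witnesses exists, but not what it costs to find one. Bartl [3] showed that existence does not depend on commutativity of multiplication, and Dvorak and Kolmogorov [7] verified his theorem in Lean. Adding slack variables to it gives the following statement.

**Theorem 1** (`inequalityFarkas`). *Let $I$ and $J$ be finite sets. Let $R$ be a linearly ordered division ring. Let $A\in R^{I\times J}$ and $b\in R^I$. Then exactly one of these witnesses exists:*

- *a column $x\ge0$ with $Ax\le b$*
- *a row $y\ge0$ with $yA\ge0$ and $yb<0$*

Over the reals, a witness can now be found with polynomially many arithmetic operations [18, 21]. That algorithm collects a list of scales, and it bounds the length of the list by a counting argument for commuting variables. Over a division ring, the answer can depend on commutators, and exponentially many commutators of short words can have independent signs (Section 6.1). The best published bounds we know for arbitrary $R$ come from randomized pivoting [11, 14] and are subexponential.

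We prove two main results.

- For Theorem 1, polynomially many ring operations suffice if an exponentially small relative error in the entries is allowed (Section 1.1).
- For its tropical counterpart, games over ordered groups, polynomially many group operations suffice with no error (Section 1.2).

These results fall short of a strongly polynomial algorithm over division rings in two ways. They do not decide systems that are infinitesimally close to changing their status. They also bound only the operations in $R$, that is, the depth of an algebraic computation tree. Choosing which operations to perform takes exponential time in our proof.

### 1.1 Systems of inequalities

Write $A=A^+-A^-$ and $b=b^+-b^-$ for the entrywise decompositions into positive and negative parts. For rational $\lambda>0$, put
$$A_\lambda=A^+-\lambda A^-,\qquad b_\lambda=\lambda b^+-b^-.$$
For $x\ge 0$, the condition $A_\lambda x\le b_\lambda$ becomes weaker as $\lambda$ grows. Passing from $\lambda=1$ to $\lambda=1+\varepsilon$ changes each entry by at most $\varepsilon$ times its own absolute value, even if the entry is infinitesimal.

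**Theorem 2** (`approximateFarkas`). *Let $R$ be a linearly ordered division ring. Let $A\in R^{I\times J}$ and $b\in R^I$. Let $n=|I|+|J|$. Let $\varepsilon\in(0,1]$ be rational. A deterministic algorithm, the same for all $R$, finds one of the following with $\operatorname{poly}(n,\log(1/\varepsilon))$ ring operations:*

- *a column $x\ge0$ with $A_{1+\varepsilon}\,x\le b_{1+\varepsilon}$*
- *a row $y\ge0$ with $yA\ge0$ and $yb<0$*

*The algorithm never adds two elements of $R$. Its computation on integers is not counted.*

For algorithms without addition, some error is unavoidable (Section 6.2).

Let $\delta\in(0,1]$ be rational. We call $(A,b)$ **$\delta$-stable** if the systems $A_\lambda x\le b_\lambda$, $x\ge0$ for $\lambda=1+\delta$ and $\lambda=1/(1+\delta)$ are both solvable or both unsolvable. This holds, in particular, if relative changes of at most $\delta$ in the entries cannot affect solvability. Stability is unaffected by scaling rows or columns by positive elements of $R$.

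**Corollary 3** (`stableFarkas`). *Let $(A,b)$ be $\delta$-stable. An exact witness for Theorem 1 can be found with $\operatorname{poly}(n,\log(1/\delta))$ ring operations, without knowing $\delta$.*

Unstable systems are rare. By monotonicity, for any $(A,b)$ and $\delta$, at most two of the systems $(A_\lambda,b_\lambda)$ with $\lambda=(1+\delta)^k$, $k\in\mathbb Z$, fail to be $\delta$-stable.

#### 1.1.1 Example: a round trip

Hilbert's ordered ring of skew power series can be built with positive elements $g,h$ satisfying $hg=3gh$. Consider the system
$$1\le x_1,\qquad x_1\le gx_2,\qquad x_2\le hx_3,\qquad x_3\le g^{-1}x_4,\qquad x_4\le h^{-1}x_1 .$$
It implies $x_1\le ghg^{-1}h^{-1}x_1=x_1/3$, so it is unsolvable. It is $\frac14$-stable because $(5/4)^4<3$. However, it becomes solvable whenever $g,h$ are replaced by positive elements of an ordered field. So noncommutativity can decide the answer even for stable systems.

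### 1.2 Games over ordered groups

A **game** over a linearly ordered group $G$ is a finite directed graph with a start vertex. Every vertex belongs to Max or to Min and has an outgoing edge. Every edge has a **gain** in $G$, and the gain of a walk is the product of its gains in order. A **positional strategy** keeps one outgoing edge at each vertex of its player.

These are the energy games over ordered groups studied by Kozachinskiy [12]. The case $G=\mathbb Z$ gives mean-payoff games.

**Theorem 4** (`groupGames`). *Let $G$ be a linearly ordered group, not necessarily abelian. Let a game over $G$ with $n$ edges be given. One of the following can be found with $\operatorname{poly}(n)$ multiplications, inversions and comparisons in $G$:*

- *a positional strategy of Max under which every reachable cycle has gain $\ge1$*
- *a positional strategy of Min under which every reachable cycle has gain $<1$*

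*Computation on integers is not counted.*

### 1.3 Structure of this paper

Section 2 replaces the witnesses by finitely many combinatorial objects called plans. Section 3 contains the main argument. It shows how to discard half of the primal plans or half of the dual plans with polynomially many operations, using duality for the assignment problem. Section 4 turns the resulting test into `approximateFarkas`. Section 5 derives `stableFarkas` and `groupGames`. Section 6 gives two counterexamples, and Section 7 discusses earlier work.

## 2 Preliminaries

### 2.1 Ordered groups and ring operations

The order of a linearly ordered group is invariant under multiplication from both sides. The positive elements of $R$ form such a group, and the positive rationals lie in its center.

A **ring operation** is a multiplication, an inversion, a change of sign, a comparison, or the loading of a rational constant. A power $g^k$ costs $O(\log |k|)$ operations by repeated squaring.

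We use three classical facts.

- **Hölder** [10, Chapter IV]. Let $t>1$ in a linearly ordered group. Let $\Gamma_t$ be the subgroup of elements lying between two powers of $t$. There is a nondecreasing homomorphism $\varphi:\Gamma_t\to(\mathbb R,+)$ with $\varphi(t)=1$. (The largest convex subgroup missing $t$ is normal in $\Gamma_t$, and the quotient is Archimedean.)
- **Dirichlet.** For reals $\xi_1,\dots,\xi_d$ and an integer $B\ge1$, there are integers $1\le\nu\le B^d$ and $w_1,\dots,w_d$ with $|\nu\xi_k-w_k|<1/B$ for all $k$.
- **Egerváry** [8]. Let $(d_{kl})$ be a square matrix over $\mathbb R\cup\{\bot\}$ with finite diagonal. There are a permutation $\pi$ and reals $\alpha_k,\beta_l$ such that $d_{kl}\le\alpha_k+\beta_l$ for all $k,l$, with equality when $l=\pi(k)$.

As in [7], $\bot$ and $\top$ denote negative and positive infinity.

Cycles are always directed and simple. We write $g(C)$ for the gain of a cycle $C$. Changing the first vertex conjugates $g(C)$, so its comparison with any rational is well defined.

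**Lemma 5** (`potential`). *Let a finite directed graph have gains $g_e$ in a linearly ordered group. Assume that every cycle has gain $\ge1$. With polynomially many operations, we can find group elements $z_v$ such that $z_v\le g_ez_u$ for every edge $e=v\to u$.*

*Proof.* Let $z_v$ be the least gain of a walk starting at $v$, including the empty walk. Deleting a cycle from a walk does not increase its gain. Hence the minimum is attained by a path, and the Bellman–Ford recurrence computes it. The inequalities follow from the definition. ∎

### 2.2 Homogeneous systems and their graphs

Let $M\in R^{I\times J}$ have a distinguished column $r\in J$. For rational $\lambda>0$, consider the system
$$S(M,\lambda):\qquad x\ge0,\qquad x_r>0,\qquad M^-x\le\lambda M^+x .$$
Multiplying a solution by $x_r^{-1}$ from the right makes $x_r=1$. So for $M=(-A\mid b)$, with $r$ the last column, this is the system $A_\lambda x\le b_\lambda$. By Theorem 1, $S(M,\lambda)$ is unsolvable if and only if some row $y\ge0$ satisfies
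$$\lambda\,yM^+\le yM^-,\quad\text{with strict inequality in column } r. \tag{1}$$
We put $M^{[\lambda]}=\lambda M^+-M^-$, so that $S(M^{[\lambda]},\mu)$ is the same system as $S(M,\lambda\mu)$.

The **graph** of $M$ has the vertex set $V=I\sqcup J$, of size $N$. Its edge set $E$ consists of:

- an edge $i\to j$ with gain $M_{ij}$ whenever $M_{ij}>0$
- an edge $j\to i$ with gain $|M_{ij}|^{-1}$ whenever $M_{ij}<0$

The rows belong to the **primal** player and the columns to the **dual** player.

### 2.3 Plans

Fix a rational $\theta\in(0,\frac1{20}]$. Put
$$K=\lceil N/\theta\rceil,\qquad \Lambda=K^N,\qquad \kappa=\frac{1+2\theta}{1-\theta},\qquad\rho=1+\frac\theta2 .$$
A plan records roughly which fraction of each sum comes from each term.

**Definition 6.** A **plan** of a player consists of a set $Z\subseteq V$ containing $r$ and a **share** $a_e\in\{0,\frac1K,\frac2K,\dots,2\}$ for each edge. With $F=\{e\mid a_e>0\}$, we require:

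- Both ends of each edge of $F$ lie in $Z$.
- If $v\in Z$ belongs to the opponent, then all edges leaving $v$ are in $F$.
- If $v\in Z$ belongs to the player, then the shares leaving $v$ sum to at least $1+\theta$, and the shares entering $v$ sum to at most $1$.

For $e\in F$, put $c_e=1/a_e$ if $e$ leaves a vertex of the player, and $c_e=a_e$ otherwise. Let $c(C)$ be the product of the $c_e$ along a cycle $C\subseteq F$.

A primal plan is **sound** if $g(C)\ge1/c(C)$ for all cycles $C\subseteq F$. A dual plan is **sound** if $g(C)\le c(C)$ for all cycles $C\subseteq F$.

Note that $c(C)\le\Lambda$. Each player has at most $2^N(2K+1)^{N^2}$ plans, and the set of plans depends only on the signs of the entries of $M$.

**Lemma 7** (`sound_plan_exists`). *If $S(M,1/\kappa)$ is solvable, there is a sound primal plan. If $S(M,\kappa)$ is unsolvable, there is a sound dual plan.*

*Proof.* Let $x$ solve $S(M,1/\kappa)$. Put $z_j=x_j$ for columns and $z_i=(M^+x)_i/(1+2\theta)$ for rows. Let $Z=\{v\mid z_v>0\}$. If $j\in Z$ and $j\to i$ is an edge, then $(M^+x)_i\ge\kappa(M^-x)_i>0$, so $i\in Z$.

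For an edge $e$ between a row $i\in Z$ and a column $j\in Z$, put $f_e=|M_{ij}|\,x_jz_i^{-1}$. For other edges, put $f_e=0$. At a row $i\in Z$, the values leaving $i$ sum to $1+2\theta$. The values entering $i$ sum to at most $(1+2\theta)/\kappa=1-\theta$.

Obtain $a_e$ by rounding $f_e$ to a multiple of $1/K$, down on edges leaving rows and up on edges entering rows. This is possible in any $R$ because $0\le f_e\le2$. Each sum changes by at most $N/K\le\theta$, so we get a plan. Every edge $e=v\to u$ of $F$ satisfies $z_v\le c_eg_ez_u$. Going around a cycle gives $z_v\le c(C)g(C)z_v$, so the plan is sound.

For the second claim, let $y$ satisfy (1) with $\lambda=\kappa$. Put $z_i=y_i$ and $z_j=(yM^-)_j/(1+2\theta)$, and define $Z$ as before. The strict inequality in (1) gives $r\in Z$. If $i\in Z$ and $i\to j$ is an edge, then (1) gives $j\in Z$.

Put $f_e=z_j^{-1}y_i|M_{ij}|$ on edges inside $Z$, and $f_e=0$ elsewhere. The sums at each column of $Z$ satisfy the same bounds as above. Round down on edges leaving columns and up on edges entering columns. Every edge $e=v\to u$ of $F$ then satisfies $z_vg_e\le c_ez_u$, which gives $g(C)\le c(C)$. ∎

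## 3 Proving the gap test

**Theorem 8** (`gapTest`). *Let $\eta\in(0,1]$ be rational. With $\operatorname{poly}(N,\log(1/\eta))$ ring operations, we can establish one of the following:*

- *$S(M,1)$ is unsolvable*
- *$S(M,1+\eta)$ is solvable*

We discard unsound plans until one player has no plans left. To discard many at once, we extract commutative information about a whole subgraph.

### 3.1 Reading a subgraph

Let $H\subseteq E$. A **coarse reading** of $H$ is a function $w:H\to\mathbb Z$ with two properties:

- For cycles $C\subseteq H$, if the sum $w(C)$ is positive then $g(C)>\Lambda$, and if it is negative then $g(C)<1/\Lambda$.
- No $p:V\to\mathbb R$ satisfies $w_e=p(v)-p(u)$ for all $e=v\to u$ in $H$.

A **fine reading** of $H$ is a function $\gamma:H\to\mathbb Q_{>0}$ whose products along cycles $C\subseteq H$ satisfy
$$\gamma(C)\le g(C)\le\rho^{|C|}\gamma(C).$$

**Lemma 9** (`reading`). *A coarse or fine reading of any given $H$ can be found with $\operatorname{poly}(N,\log K)$ ring operations.*

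*Proof.* Choose a spanning forest of $H$, ignoring directions. Compute positive elements $h_v$ such that $h_v=g_eh_u$ on each forest edge $e=v\to u$. For every $e=v\to u$ in $H$, put $\hat g_e=h_v^{-1}g_eh_u$. Forest edges get $\hat g_e=1$, and each $\hat g(C)$ is conjugate to $g(C)$.

Let $t$ be the maximum of $2$ and all $\hat g_e^{\pm1}$. Let $D=(4N)^{|H|}$, so $\log D=O(N^2\log N)$. Compare $t$ with $\Lambda^{2D}$.

*Case $t\le\Lambda^{2D}$.* By binary search, find integers $k_e$ with $\rho^{k_e}\le\hat g_e<\rho^{k_e+1}$. They have $\operatorname{poly}(N,\log K)$ bits. Then $\gamma_e=\rho^{k_e}$ is a fine reading.

*Case $t>\Lambda^{2D}$.* Let $\varphi$ be Hölder's homomorphism for $t$. It is defined on $\Lambda$ and on all $\hat g_e$, and $\varphi(\Lambda)\le1/(2D)$. By binary search, find integers $k_e$ with
$$t^{k_e}\le\hat g_e^{\,4ND}<t^{k_e+1}.$$
Then $\xi_e=k_e/(4ND)$ is within $1/(4ND)$ of $\varphi(\hat g_e)$. Apply Dirichlet's theorem to the $\xi_e$ with $B=4N$. We obtain integers $1\le\nu\le D$ and $w_e$ with
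$$|\nu\varphi(\hat g_e)-w_e|<\frac1{2N}.\tag{2}$$

If $w(C)\ge1$, then summing (2) along $C$ gives $\varphi(\hat g(C))>1/(2D)\ge\varphi(\Lambda)$. Hence $\hat g(C)>\Lambda$, and so $g(C)>\Lambda$. The case $w(C)\le-1$ is symmetric.

By (2), $w$ vanishes on the forest, but not on an edge with $\hat g_e=t^{\pm1}$. Such an edge exists because $t>2$. A potential difference that vanishes on a spanning forest vanishes on all of $H$. So $w$ has the second property as well. ∎

A reading of $H$ **refutes** a plan if $F\cap H$ contains a cycle $C$ of the following kind:

| | coarse reading | fine reading |
|---|---|---|
| primal plan | $w(C)<0$ | $c(C)\,\rho^{\lvert C\rvert}\gamma(C)<1$ |
| dual plan | $w(C)>0$ | $\gamma(C)>c(C)$ |

A refuted plan is unsound. Once a reading is known, finding all plans that it refutes needs no further ring operations.

### 3.2 Keeping the two players in contact

A coarse reading says nothing about cycles with $w(C)=0$. To learn about them, we pass to a smaller subgraph. We must choose it so that the primal and dual plans still conflict there.

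**Definition 10.** Let $H\subseteq E$. For a given plan, a set $X\subseteq Z$ is **closed in $H$** if:

- For each $v\in X$ of the player, every edge of $F$ leaving $v$ lies in $H$ and ends in $X$.
- For each $v\in X$ of the opponent, every edge of $H$ leaving $v$ ends in $X$.

The edges in the second condition lie in $F$ by Definition 6.

A **contact in $H$** consists of a primal plan with a set $X$ closed in $H$ and a dual plan with a set $Y$ closed in $H$, such that $X\cap Y\ne\emptyset$.

Any primal plan and any dual plan form a contact in $E$. Indeed, their sets $Z$ are closed in $E$ and both contain $r$.

**Lemma 11** (`refuted_of_fine`). *A fine reading of $H$ refutes at least one plan of every contact in $H$.*

*Proof.* Suppose that it refutes neither. Apply `potential` in the group of positive reals to the edges of each plan that lie in $H$. We get positive reals $p_v,q_v$ such that, for $e=v\to u$ in $H$,
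$$p_v\le c_e\rho\gamma_e\,p_u\ \text{ on edges of the primal plan},\qquad q_v\gamma_e\le c_e\,q_u\ \text{ on edges of the dual plan}.$$
Each plan uses its own $c_e$. Reset $p$ to zero outside $X$, and $q$ to zero outside $Y$. Consider the sums over edges of $H$
$$T^+=\sum_{e=i\to j}q_i\gamma_ep_j,\qquad T^-=\sum_{e=j\to i}q_i\gamma_e^{-1}p_j .$$

For a row $i\in X$, closedness and Definition 6 give
$$\sum_{e=i\to j}\gamma_ep_j\ge\frac{1+\theta}{\rho}\,p_i,\qquad\sum_{e=j\to i}\gamma_e^{-1}p_j\le\rho\,p_i. \tag{3}$$
For a row outside $X$, the second sum is zero by closedness. Hence $T^+\ge(1+\theta)\rho^{-2}\,T^-$.

Likewise, for a column $j\in Y$,
$$\sum_{e=j\to i}q_i\gamma_e^{-1}\ge(1+\theta)\,q_j,\qquad\sum_{e=i\to j}q_i\gamma_e\le q_j. \tag{4}$$
For a column outside $Y$, the second sum is zero. Hence $T^-\ge(1+\theta)\,T^+$.

Since $\rho<1+\theta$, we get $T^+=T^-=0$. However, a row in $X\cap Y$ makes $T^+>0$ by (3), and a column in $X\cap Y$ makes $T^->0$ by (4). ∎

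The next lemma is the key step. We may have to change which plan is paired with which, but no contact is lost.

**Lemma 12** (`descent`). *Let $w$ be a coarse reading of $H$. Let $(\sigma_k,\tau_k)$, for $k=1,\dots,L$, be the plans of $L\ge1$ contacts in $H$, with repetitions allowed. Assume that $w$ refutes none of these plans. Then there are $H'\subsetneq H$ and a permutation $\pi$ such that each pair $(\sigma_k,\tau_{\pi(k)})$ forms a contact in $H'$. They can be found without ring operations.*

*Proof.* Let $X_k$ and $Y_k$ be the given closed sets. By `potential` in the additive reals, there are functions $p_k,q_l$ on $V$ such that, for $e=v\to u$ in $H$,
$$p_k(v)\le w_e+p_k(u)\ \text{ on edges of }\sigma_k,\qquad q_l(v)\ge w_e+q_l(u)\ \text{ on edges of }\tau_l .$$
Reset $p_k$ to $\bot$ outside $X_k$, and $q_l$ to $\top$ outside $Y_l$. By closedness, the inequalities remain true on edges starting in $X_k$ and $Y_l$, respectively.

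Put
$$d_{kl}=\max_{v\in X_k\cap Y_l}\bigl(p_k(v)-q_l(v)\bigr),$$
where the empty maximum is $\bot$. The diagonal is finite. Take $\pi,\alpha,\beta$ from Egerváry's theorem, and replace $p_k$ by $p_k-\alpha_k$ and $q_l$ by $q_l+\beta_l$. Now $p_k\le q_l$ everywhere for all $k,l$. Moreover, $p_k$ equals $q_{\pi(k)}$ at some vertex $v_k$.

Let $P=\max_kp_k$ and $Q=\min_lq_l$, so that $P\le Q$. Let $U$ be the set of vertices where $P=Q$. Both functions are finite on $U$. Define
$$H'=\{\,e=v\to u\text{ in }H\mid v,u\in U,\ P(v)=w_e+P(u)\,\},$$
$$X'_k=\{v\in U\mid p_k(v)=P(v)\},\qquad Y'_l=\{v\in U\mid q_l(v)=Q(v)\}.$$
Then $v_k\in X'_k\cap Y'_{\pi(k)}$. The function $w$ is a potential difference on $H'$ but not on $H$, so $H'\ne H$.

It remains to check that the new sets are closed in $H'$. In each case below, $e=v\to u$.

1. Let $v\in X'_k$ be a row and let $e$ be an edge of $\sigma_k$. Then $e\in H$ and $u\in X_k$. Choose $l$ with $q_l(v)=Q(v)$. Since $v\in Y_l$ is a row, $e$ is an edge of $\tau_l$ and $u\in Y_l$. Therefore
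$$\begin{aligned}P(v)=p_k(v)&\le w_e+p_k(u)\le w_e+P(u)\\&\le w_e+Q(u)\le w_e+q_l(u)\le q_l(v)=P(v).\end{aligned}\tag{5}$$
Equality holds throughout, so $e\in H'$ and $u\in X'_k$.

2. Let $v\in Y'_l$ be a column and let $e$ be an edge of $\tau_l$. Then $e\in H$ and $u\in Y_l$. Choose $k$ with $p_k(v)=P(v)$. Since $v\in X_k$ is a column, $e$ is an edge of $\sigma_k$ and $u\in X_k$. So (5) holds again, and it gives $e\in H'$ and $u\in Y'_l$.

3. Let $v\in X'_k$ be a column and let $e\in H'$. Then
$$P(v)=p_k(v)\le w_e+p_k(u)\le w_e+P(u)=P(v),$$
so $u\in X'_k$.

4. Let $v\in Y'_l$ be a row and let $e\in H'$. Then
$$Q(v)=q_l(v)\ge w_e+q_l(u)\ge w_e+Q(u)=Q(v),$$
so $u\in Y'_l$. ∎

### 3.3 Discarding plans

**Lemma 13** (`round`). *Let $\mathcal X$ and $\mathcal Y$ be nonempty sets of primal and dual plans. With at most $|E|+1$ readings, we can refute $s$ plans of $\mathcal X$ and $s'$ plans of $\mathcal Y$, where*
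$$\frac{s}{|\mathcal X|}+\frac{s'}{|\mathcal Y|}\ge1 .$$

*Proof.* Start with $H=E$ and the list of all $|\mathcal X||\mathcal Y|$ pairs, viewed as contacts in $E$. Repeat the following steps.

1. Find a reading of $H$.
2. Delete every contact that contains a refuted plan. If the list is now empty, stop.
3. Otherwise, the reading is coarse by `refuted_of_fine`. Use `descent` to replace $H$ and to re-pair the remaining plans.

The set $H$ shrinks in each iteration, so we stop after at most $|E|+1$ readings.

Initially, each primal plan occurs $|\mathcal Y|$ times in the list, and each dual plan occurs $|\mathcal X|$ times. Step 3 preserves the numbers of occurrences. Each deleted contact uses up at least one occurrence of a refuted plan. Hence $s|\mathcal Y|+s'|\mathcal X|\ge|\mathcal X||\mathcal Y|$. ∎

*Proof of `gapTest`.* Put $\theta=\eta/20$. Then $\kappa\le1+4\theta$ and $\kappa^2\le1+\eta$.

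Start with all plans for the matrix $M^{[\kappa]}$. Apply `round` repeatedly, discarding refuted plans, until one of the two sets is empty. Each application at least halves one of them, so there are $O(N^2\log K)$ applications. By `reading`, the total number of ring operations is polynomial in $N$ and $\log(1/\eta)$.

Sound plans are never discarded, so we can use `sound_plan_exists`.

- If no primal plan remains, then $S(M^{[\kappa]},1/\kappa)=S(M,1)$ is unsolvable.
- If no dual plan remains, then $S(M^{[\kappa]},\kappa)=S(M,\kappa^2)$ is solvable, and hence so is $S(M,1+\eta)$. ∎

## 4 Proving the approximate Farkas theorem

The gap test does not produce a witness. We obtain one by bisecting the shares.

**Lemma 14** (`search`). *Let $\varepsilon\in(0,1]$ be rational. Assume that $S(M,1)$ is solvable. A solution of $S(M,1+\varepsilon)$ can be found with $\operatorname{poly}(N,\log(1/\varepsilon))$ ring operations.*

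*Proof.* For every nonzero entry $M_{ij}$, we maintain an interval $[\ell_{ij},u_{ij}]$, initially $[0,1]$. We also maintain a rational $\lambda\ge1$, initially $1$. The invariant is that the following system has a solution $x,s\ge0$ with $x_r>0$:
$$(M^-x)_i\le\lambda s_i,\qquad s_i\le\lambda(M^+x)_i,\tag{6}$$
$$\ell_{ij}s_i\le\lambda|M_{ij}|x_j,\qquad|M_{ij}|x_j\le\lambda u_{ij}s_i.\tag{7}$$
Initially, take a solution of $S(M,1)$ and put $s=M^+x$. The system has the form $S(M',\lambda)$, where each entry of $M'$ is rational or equals some $\pm M_{ij}$. So `gapTest` applies to it.

Let $B$ be the least integer with $N2^{-B}\le\varepsilon/20$. Put $\eta=\varepsilon/(40N^2B)$.

To bisect an interval with midpoint $m$, tentatively keep its lower half. Run `gapTest` on the resulting matrix $M'^{[\lambda]}$.

- If the system is solvable at $\lambda(1+\eta)$, keep the lower half and replace $\lambda$ by $\lambda(1+\eta)$.
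- If it is unsolvable at $\lambda$, keep the upper half. Every solution of the old system has $|M_{ij}|x_j>\lambda ms_i$, hence $ms_i\le\lambda|M_{ij}|x_j$. So the invariant is preserved.

Bisect every interval $B$ times. At the end,
$$\lambda\le(1+\eta)^{N^2B}\le1+\varepsilon/20 .$$

Call a row $i$ **good** if
$$\sum_{j:\,M_{ij}<0}\ell_{ij}\le\lambda^2\qquad\text{and}\qquad\sum_{j:\,M_{ij}>0}u_{ij}\ge\lambda^{-2}.$$
In any solution of (6) and (7), every row with $s_i>0$ is good.

Each nontrivial inequality in (7) has the form $z_v\le gz_u$ for two of the variables. View it as an edge $v\to u$ with gain $g$, and let $W$ be the set of variables reachable from $x_r$. The solution given by the invariant is positive on $W$. Hence all cycles in $W$ have gain $\ge1$, and all rows with $s_i\in W$ are good.

Apply `potential` on $W$ and set the other variables to zero. This yields a solution $(x,s)$ of (7) with $x_r>0$. We check that $x$ solves $S(M,1+\varepsilon)$.

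If $s_i=0$, then $(M^-x)_i=0$ by (7). Otherwise, $i$ is good. With $a=\varepsilon/20$, inequalities (7) give
$$(M^-x)_i\le\lambda(\lambda^2+a)\,s_i\le(1+a)^4s_i,$$
$$(M^+x)_i\ge\lambda^{-1}(\lambda^{-2}-a)\,s_i\ge(1+a)^{-5}s_i .$$
The last step uses $\lambda^{-2}-a\ge1-3a\ge(1+a)^{-4}$. Finally, $(1+a)^9\le1+\varepsilon$. ∎

*Proof of `approximateFarkas`.* Let $M=(-A\mid b)$. Put $\eta=\varepsilon/7$ and $\lambda=1+\eta$, so that $\lambda^3\le1+\varepsilon$. Run `gapTest` on $M^{[\lambda]}$.

Suppose it establishes that $S(M,\lambda^2)$ is solvable. Then `search` with tolerance $\eta$, applied to $M^{[\lambda^2]}$, gives a solution of $S(M,\lambda^3)$. Normalizing it to $x_r=1$ yields the first alternative.

Otherwise, $S(M,\lambda)$ is unsolvable, so (1) has a solution. Express its strict inequality with a new variable $y_0>0$:
$$\lambda(yM^+)_j\le(yM^-)_j\quad(j\ne r),\qquad\lambda(yM^+)_r+y_0\le(yM^-)_r .$$
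This is a system $S(M^*,1)$ over the opposite ring of $R$, which is again a linearly ordered division ring. Apply `search` to it with tolerance $\eta$, which multiplies all right-hand sides by $\lambda$. The resulting $y\ge0$ satisfies $yM\le0$ and $(yM)_r<0$. That is, $yA\ge0$ and $yb<0$.

Ring operations occur only in `reading`, in `potential`, in scaling entries by rationals, and in the final normalization. None of these adds elements of $R$. All loaded constants have polynomially many bits once $\varepsilon$ is rounded down to a power of $\frac12$. ∎

## 5 Proving the exact results

*Proof of `stableFarkas`.* For $\varepsilon=1,\frac12,\frac14,\dots$, run `approximateFarkas` twice:

1. Run it on $(A,b)$. If it returns $y$, stop.
2. Run it on $(A_\mu,b_\mu)$ with $\mu=1/(1+\varepsilon)$. If it returns $x$, then $Ax\le b$, so stop.

If we do not stop, the system is solvable at $\lambda=1+\varepsilon$ and unsolvable at $\lambda=1/(1+\varepsilon)$. By stability and monotonicity, this is impossible once $\varepsilon\le\delta$. ∎

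*Proof of `groupGames`.* Insert vertices that have a single outgoing edge of gain $1$. In this way, we arrange that:

- the owners alternate along every edge
- any two vertices are joined by at most one edge
- the start vertex $r$ belongs to Min

Let $N=O(n)$ be the new number of vertices, and let $g_{vu}$ be the gain of $v\to u$.

Let $R$ be the Malcev–Neumann series ring of $G$ over $\mathbb Q$ [16]. It is a division ring, and it can be ordered so that every $g>1$ in $G$ exceeds all rationals. Index rows by the vertices of Max and columns by the vertices of Min. Put
$$M_{ij}=(N+1)\,g_{ij}\ \text{ for edges }i\to j,\qquad M_{ij}=-g_{ji}^{-1}\ \text{ for edges }j\to i,$$
and let all other entries be zero.

Run `approximateFarkas` on the corresponding system with $\varepsilon=1$. As it never adds, every element it handles is a rational multiple of an element of $G$. So each ring operation costs $O(1)$ group operations.

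Suppose we obtain a solution $x$ of $S(M,2)$. At each row $i$, let Max choose an edge attaining $z_i=\max_jg_{ij}x_j$. Every edge $j\to i$ satisfies
$$x_j\le2N(N+1)\,g_{ji}z_i .$$
Since $x_r>0$, the values at all reachable vertices are positive. Going around a reachable cycle shows that its gain is at least some positive rational. Hence it is $\ge1$ in $G$.

Suppose we obtain $y$ satisfying (1) with $\lambda=1$. At each column $j$, let Min choose an edge attaining $z_j=\max_iy_ig_{ji}^{-1}$. Then $z_r>0$, and $z_jg_{ji}=y_i$ on the chosen edges. For an edge $i\to j$ with $y_i>0$, we have $(N+1)\,y_ig_{ij}\le Nz_j$, hence $y_ig_{ij}<z_j$. So the values at all reachable vertices are positive, and every reachable cycle has gain $<1$. ∎

## 6 Counterexamples

### 6.1 Gains cannot be replaced by real weights

One might hope to prove `groupGames` by finding real weights that give every cycle the correct sign, or by learning all the signs. Neither is possible.

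Let $f:\mathbb Z_{>0}\to\{-1,1\}$ be arbitrary. Consider pairs $(a,z)$, where $a:\mathbb Z\to\mathbb Z$ has finite support and $z\in\mathbb Z$. They form a group under
$$(a,z)(a',z')=\Bigl(a+a',\ z+z'+\sum_{k<l}f(l-k)\,a_ka'_l\Bigr).$$
Order it by the nonzero entry of $a$ with the highest index, and then by $z$. The shift of indices is an order-preserving automorphism. Adjoin an element $t$ that acts by this shift, and order the resulting group first by the exponent of $t$.

Let $y=(e_0,0)$, where $e_0$ is the unit vector at index $0$. For every $s>0$,
$$y\,t^s\,y\,t^{-s}\,y^{-1}\,t^s\,y^{-1}\,t^{-s}=(0,f(s)).$$

A chain of $k$ pairs of parallel edges, with gains $1$ and $t^{2^i}$, produces every $t^s$ with $0\le s<2^k$. So one graph with $8k+4$ edges contains all these words as cycles. As $f$ varies, its cycles take at least $2^{2^k-1}$ sign patterns.

Real weights give only $2^{O(k^2)}$ patterns, because those are the faces of an arrangement of $2^{4k}$ hyperplanes in $\mathbb R^{8k+4}$. Determining the pattern requires exponentially many comparisons.

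### 6.2 Exactness needs addition

No algorithm that uses only our ring operations can decide Theorem 1 exactly, even over $\mathbb R$. Consider the system
$$x_1\ge1,\qquad x_2\ge\alpha,\qquad x_1+x_2\le\beta .$$
Every computed value is a monomial $q\alpha^i\beta^j$ with $q\in\mathbb Q$ and $i,j\in\mathbb Z$.

Take $\alpha>0$ transcendental and $\beta=1+\alpha$. Distinct monomials then have distinct values. A terminating run therefore proceeds identically on a neighbourhood of $(\alpha,\beta)$. That neighbourhood contains both solvable and unsolvable systems.

## 7 Related work

### 7.1 Linear programming

Duality over ordered division rings is treated by Bartl [3], Chih [5], and Dvorak and Kolmogorov [7]. These works concern the existence of witnesses. The strongly polynomial algorithms [18, 21] concern commuting coefficients. Baligács, Disser, and Mosis [2] showed that finding the sink of an acyclic unique sink orientation needs superpolynomially many queries, so that abstraction alone cannot give a polynomial bound.

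Our notion of error is the componentwise backward error of Oettli and Prager [17]. Measuring complexity by the distance to an unstable instance follows Renegar [19].

### 7.2 Games

Akian, Gaubert, and Guterman [1] proved the equivalence of mean-payoff games and tropical linear inequalities. Schewe [20] encoded games as linear programs with huge coefficients. Section 5 uses the same encoding with a Malcev–Neumann ring.

Mean-payoff games with integer weights can now be solved in strongly polynomial time [22]. Kozachinskiy [12] proved positional determinacy over ordered groups. We know of no earlier polynomial bound on the number of group operations for arbitrary ordered groups.

### 7.3 Decision trees

Polynomial decision trees with expensive bookkeeping go back to Meyer auf der Heide [15]. The rounding in `reading` follows Frank and Tardos [9].

Chen, Li, and Yannakakis [4] find fixed points of contractions with few queries by halving a set of candidates at a balanced point. Comăneci and Joswig [6] relate tropical medians to transportation problems. The lemma `descent` is close in spirit to both. It differs in keeping the same candidates, with no loss, through a whole chain of subgraphs whose real weights are unrelated. This is what allows the group to be nonabelian.

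## 8 Conclusion

We showed that the Farkas alternative over any linearly ordered division ring can be resolved with polynomially many ring operations, up to an exponentially small relative error. The answer is exact for stable systems and for games over ordered groups.

Two questions remain open. Can the plans be handled in polynomial time? And if addition is allowed, do polynomially many ring operations suffice for all systems exactly?

## References

1. M. Akian, S. Gaubert, A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.* 22 (2012).
2. J. Baligács, Y. Disser, N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748.
3. D. Bartl. Farkas' Lemma, other theorems of the alternative, and linear programming in infinite-dimensional spaces: a purely linear-algebraic approach. *Linear Multilinear Algebra* 55 (2007).
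4. X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC* 2024.
5. T. Chih. Generalized affine programming & duality gap with non-division rings. arXiv:1504.02501.
6. A. Comăneci, M. Joswig. Tropical medians by transportation. *Math. Program.* 205 (2024).
7. M. Dvorak, V. Kolmogorov. Duality theory in linear optimization and its extensions: formally verified. *Annals of Formalized Mathematics* 2 (2026). arXiv:2409.08119.
8. J. Egerváry. Matrixok kombinatorius tulajdonságairól. *Mat. Fiz. Lapok* 38 (1931).
9. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7 (1987).
10. L. Fuchs. *Partially Ordered Algebraic Systems.* Pergamon, 1963.
11. G. Kalai. A subexponential randomized simplex algorithm. *STOC* 1992.
12. A. Kozachinskiy. Energy games over totally ordered groups. *CSL* 2024.
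13. J. Farkas. Theorie der einfachen Ungleichungen. *J. Reine Angew. Math.* 124 (1902).
14. J. Matoušek, M. Sharir, E. Welzl. A subexponential bound for linear programming. *Algorithmica* 16 (1996).
15. F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM* 31 (1984).
16. B. H. Neumann. On ordered division rings. *Trans. Amer. Math. Soc.* 66 (1949).
17. W. Oettli, W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* 6 (1964).
18. OpenAI. Preprint on strongly polynomial linear programming, 2026, as described in [21, 22].
19. J. Renegar. Incorporating condition measures into the complexity theory of linear programming. *SIAM J. Optim.* 5 (1995).
20. S. Schewe. From parity and payoff games to linear programming. *MFCS* 2009.
21. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.
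22. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.
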